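\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\ts}{\theta^{\star}}

\title{\LARGE \bf A Short Proof of Exponentially Fast Non-Bayesian Learning under Sparse Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mitra, Richards and Sundaram on distributed hypothesis testing with a time-triggered min-rule. The theorem says that when the gaps between communication rounds grow geometrically, all agents still reject all false hypotheses exponentially fast, with explicit network-dependent exponents. Our proof deletes the normalization from the rule. What remains is the flooding of minima through a graph, whose exponent can be read off a shortest path. Restoring the normalization costs at most a constant factor per round, and only $O(\log t)$ rounds occur by time $t$, so the exponent does not change. The strong law of large numbers is the only probabilistic tool. Since the comparison is two-sided, it also shows that the known lower bound on the learning rate is an equality.
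\end{abstract}

\section{Introduction}
In distributed hypothesis testing, each node of a network sees a private data stream and must decide which of finitely many models produced it. One stream may not settle the matter, so the nodes exchange beliefs. Most update rules pool these beliefs by linear \cite{jad} or log-linear \cite{nedic,lalitha} averaging. Mitra, Richards and Sundaram \cite{acc} proposed a normalized minimum instead. In \cite{mrs}, they proved that this rule learns exponentially fast even if the gaps between communication rounds grow by a factor $a>1$ each time. Their proof carries an asymptotic estimate across the graph one hop at a time, and rebuilds it at every hop. Yet the resulting bound is very simple: it is a relative entropy, divided by $a$ once per hop and then once more. This prompts two questions. (i) Does the bound have an equally simple explanation? (ii) Is it the true rate? We answer both through the following \textbf{contributions}.

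We prove the main theorem of \cite{mrs}, with its hypotheses and conclusions unchanged, by comparing the rule with its unnormalized version. A deterministic induction of a few lines shows that after $k$ rounds the two differ by a factor of at most $C^k$, where $C$ depends only on the sample path. Under the geometric schedule, this factor is polynomial in time. Thus, \textit{normalization has no effect on the exponents}, and it suffices to follow a minimum along a path. The same comparison recovers the result of \cite{mrs} for $a=1$, and supplies a matching upper bound on the rate.

We know of no earlier proof of the theorem other than the one in \cite{mrs}, and of no earlier statement of the matching upper bound. The closest related analyses concern other rules: \cite{tac} treats communication at every time-step over time-varying graphs, and \cite{sparse} treats an event-triggered rule with different exponents. Several of our ingredients are borrowed. The analysis of the local beliefs is standard, and follows \cite{acc}. The observation that a normalizing sum lies between its true-state term and $1$ is from \cite{acc,mrs}. The unnormalized rule is a form of flooding \cite{lynch}, and comparing two recursions through monotonicity and scaling is a familiar device in dynamic programming \cite{blackwell}. We prove everything that we use from these works.

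\section{Model and Problem Formulation}
\label{sec:model}
We work in the setting of \cite{mrs}, and keep its notation.

\textbf{Network Model:} The agents $\mathcal{V}=\{1,\ldots,n\}$ are the vertices of a directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$. Agent $i$ hears from the agents in $\mathcal{N}_i=\{j:(j,i)\in\mathcal{E}\}$. We write $d(v,i)$ for the number of edges on a shortest directed path from $v$ to $i$, with $d(i,i)=0$.

\textbf{Observation Model:} A finite set $\Theta$ of hypotheses contains the fixed, unknown true state $\ts$. Agent $i$ has a finite signal space $\mathcal{S}_i$ and, for each $\theta\in\Theta$, a strictly positive probability distribution $l_i(\cdot|\theta)$ on it. Its signals $s_{i,1},s_{i,2},\ldots$ are i.i.d.\ with law $l_i(\cdot|\ts)$. Signals of different agents need not be independent. ``Almost surely'' (a.s.) refers to the joint law of all signals under $\ts$. Let
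\begin{equation*}
K_i(\theta,\theta')=\sum_{w\in\mathcal{S}_i}l_i(w|\theta)\log\frac{l_i(w|\theta)}{l_i(w|\theta')}.
\end{equation*}
This relative entropy is non-negative, and vanishes only if $l_i(\cdot|\theta)=l_i(\cdot|\theta')$ \cite[Theorem 2.6.3]{cover}.

\begin{definition}(\textbf{Source agents} \cite{acc})
The source set of two distinct hypotheses $\theta,\theta'$ is $\mathcal{S}(\theta,\theta')=\{v\in\mathcal{V}:K_v(\theta,\theta')>0\}$.
\end{definition}

Our \textbf{objective} is to find how fast an agent's belief on a false hypothesis decays under the following rule.

\section{The Time-Triggered Learning Rule}
\label{sec:rule}
Fix a positive integer $a$. For $k\geq1$, the $k$-th communication round takes place at time $t_k=1+a+\cdots+a^{k-1}$. Setting $t_0=0$, we have
\begin{equation}
t_{k+1}=at_k+1,\qquad k\geq0.
\label{eqn:schedule}
\end{equation}
Agent $i$ stores two probability distributions on $\Theta$, a local belief $\pi_{i,t}$ and an actual belief $\mu_{i,t}$.
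\begin{itemize}
\item \underline{\textbf{Local beliefs}:} For $t\geq1$, Bayes' rule gives
\begin{equation}
\pi_{i,t}(\theta)=\frac{l_i(s_{i,t}|\theta)\pi_{i,t-1}(\theta)}{\sum_{\theta'\in\Theta}l_i(s_{i,t}|\theta')\pi_{i,t-1}(\theta')}.
\label{eqn:Bayes}
\end{equation}
\item \underline{\textbf{Actual beliefs}:} These are frozen between rounds:
\begin{equation}
\mu_{i,t}=\mu_{i,t_k}\quad\text{for } t_k\leq t<t_{k+1}.
\label{eqn:hold}
\end{equation}
In round $k$, agent $i$ receives $\mu_{j,t_k-1}=\mu_{j,t_{k-1}}$ from each $j\in\mathcal{N}_i$, and computes
\begin{align}
x_{i,k}(\theta)&=\min\{\{\mu_{j,t_{k-1}}(\theta)\}_{j\in\mathcal{N}_i},\pi_{i,t_k}(\theta)\},\label{eqn:min}\\
\mu_{i,t_k}(\theta)&=\frac{x_{i,k}(\theta)}{\sum_{\theta'\in\Theta}x_{i,k}(\theta')}.\label{eqn:normalize}
\end{align}
\end{itemize}
This is exactly the rule of \cite{mrs}, indexed by rounds.

\section{Main Result and Discussion}
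The following is Theorem 1 of \cite{mrs}. We prove it in Section~\ref{sec:proofs}.

\begin{theorem}
\label{thm:main}
Let $a>1$, and assume that
\begin{enumerate}
\item[(i)] $\mathcal{S}(\theta,\theta')\neq\emptyset$ for all distinct $\theta,\theta'\in\Theta$;
\item[(ii)] $\mathcal{G}$ is strongly connected;
\item[(iii)] all priors $\pi_{i,0}(\theta)$ and $\mu_{i,0}(\theta)$ are positive.
\end{enumerate}
Then, under \eqref{eqn:Bayes}--\eqref{eqn:normalize}, the following hold a.s.\ for all $i\in\mathcal{V}$.
\begin{itemize}
\item \textbf{(Consistency)}: $\mu_{i,t}(\ts)\to1$.
\item \textbf{(Rate of Rejection)}: For all $\theta\neq\ts$,
\begin{equation}
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\geq\max_{v\in\mathcal{S}(\ts,\theta)}\frac{K_v(\ts,\theta)}{a^{d(v,i)+1}}.
\label{eqn:rate}
\end{equation}
\end{itemize}
\end{theorem}

We also recover Corollary 1 of \cite{mrs}.

\begin{corollary}
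\label{cor:one}
Theorem~\ref{thm:main} remains true for $a=1$.
\end{corollary}

\textbf{Origin of the Exponent}: A minimum travels one edge per round. In round $k$, an agent at distance $d$ from a source therefore receives the evidence that the source had at time $t_{k-d}\approx t_k/a^d$. It then hears nothing new up to time $at_k$. The first delay accounts for the factor $a^d$ in \eqref{eqn:rate}, and the second for the remaining factor $a$.

\textbf{Comparison with the Original Proof}: After quoting a lemma on the local beliefs, \cite{mrs} proceeds in two stages. Its Lemma~2 bounds the actual beliefs on $\ts$ from below after a random time. Its Lemma~3, which makes up most of the proof, is an induction on distance with an asymptotic hypothesis. Both the base case and the inductive step turn a limit into an $\epsilon$-estimate beyond a new random time, extend that estimate over all later intervals, locate the latest round through the integer part of a logarithm, and pass to the limit again. Here, both stages are replaced by Lemma~\ref{lemma:compare} and one application of it. No rates are computed at intermediate agents, and the proof of Theorem~\ref{thm:main} needs no $\epsilon$ and no random times.

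\section{Proof of the Main Result}
\label{sec:proofs}
We use two lemmas. The first concerns agents in isolation, and contains all of the probability in the paper. Note that condition (iii) keeps every belief positive at every time.

\begin{lemma}
\label{lemma:local}
Under condition (iii), a.s.\ there is an $\eta\in(0,1]$, depending on the sample path, such that
\begin{equation}
\mu_{i,0}(\ts)\geq\eta,\quad\pi_{i,t}(\ts)\geq\eta,\qquad\forall i\in\mathcal{V},\ \forall t\geq0,
\label{eqn:eta}
\end{equation}
and, for all $i\in\mathcal{V}$ and $\theta\in\Theta$,
\begin{equation}
\lim_{t\to\infty}-\frac{\log\pi_{i,t}(\theta)}{t}=K_i(\ts,\theta).
\label{eqn:local}
\end{equation}
\end{lemma}
\begin{proof}
Let $R_{i,t}(\theta)=\pi_{i,t}(\theta)/\pi_{i,t}(\ts)$. By \eqref{eqn:Bayes}, $\log R_{i,t}(\theta)$ has the bounded i.i.d.\ increments $\log(l_i(s_{i,t}|\theta)/l_i(s_{i,t}|\ts))$, whose mean is $-K_i(\ts,\theta)$. By the strong law of large numbers, a.s.\ $t^{-1}\log R_{i,t}(\theta)\to-K_i(\ts,\theta)$ for all of the finitely many pairs $(i,\theta)$. If $K_i(\ts,\theta)>0$, then $R_{i,t}(\theta)\to0$. Otherwise the increments vanish, and $R_{i,t}(\theta)$ is constant. Hence $1/\pi_{i,t}(\ts)=\sum_\theta R_{i,t}(\theta)$ is bounded in $t$, so \eqref{eqn:eta} holds for a small enough $\eta$. Finally, $\eta R_{i,t}(\theta)\leq\pi_{i,t}(\theta)\leq R_{i,t}(\theta)$ gives \eqref{eqn:local}.
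\end{proof}

Next, we run the rule with step \eqref{eqn:normalize} deleted. That is, we set $y_{i,0}=\mu_{i,0}$ and, for $k\geq1$,
\begin{equation}
y_{i,k}(\theta)=\min\{\{y_{j,k-1}(\theta)\}_{j\in\mathcal{N}_i},\pi_{i,t_k}(\theta)\}.
\label{eqn:flood}
\end{equation}
This recursion only copies numbers: each $y_{i,k}(\theta)$ equals some $\mu_{v,0}(\theta)$ or some $\pi_{v,t}(\theta)$. In particular, \eqref{eqn:eta} implies $y_{i,k}(\ts)\geq\eta$. Inequalities between vectors are entrywise below.

\begin{lemma}
\label{lemma:compare}
If \eqref{eqn:eta} holds with $\eta\in(0,1]$, then
\begin{equation}
y_{i,k}\leq\mu_{i,t_k}\leq\eta^{-k}y_{i,k},\qquad\forall i\in\mathcal{V},\ \forall k\geq0.
\label{eqn:compare}
\end{equation}
\end{lemma}
\begin{proof}
For $k=0$, the three vectors coincide. Suppose \eqref{eqn:compare} holds for all agents in round $k-1$. Comparing \eqref{eqn:min} with \eqref{eqn:flood} term by term, and using $\eta\leq1$, we get
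\begin{equation*}
y_{i,k}\leq x_{i,k}\leq\eta^{-(k-1)}y_{i,k}.
\end{equation*}
The denominator in \eqref{eqn:normalize} therefore satisfies
\begin{equation*}
\eta\leq y_{i,k}(\ts)\leq\sum_{\theta}x_{i,k}(\theta)\leq\sum_{\theta}\pi_{i,t_k}(\theta)=1.
\end{equation*}
Thus $x_{i,k}\leq\mu_{i,t_k}\leq\eta^{-1}x_{i,k}$, and \eqref{eqn:compare} holds in round $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a sample path on which the conclusions of Lemma~\ref{lemma:local} hold. Fix $i\in\mathcal{V}$, $\theta\neq\ts$ and $v\in\mathcal{S}(\ts,\theta)$. Let $d=d(v,i)$, which is finite by (ii), and let $k>d$. By \eqref{eqn:flood}, $y_{v,k-d}\leq\pi_{v,t_{k-d}}$, and $y$ cannot increase when we cross an edge and advance one round. Following a shortest path from $v$ to $i$ and applying Lemma~\ref{lemma:compare}, we obtain
\begin{equation}
\mu_{i,t_k}(\theta)\leq\eta^{-k}y_{i,k}(\theta)\leq\eta^{-k}\pi_{v,t_{k-d}}(\theta).
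\label{eqn:key}
\end{equation}
Put $u_k=-t_k^{-1}\log\mu_{i,t_k}(\theta)\geq0$. Since $t_k=(a^k-1)/(a-1)$, we have $k/t_k\to0$ and $t_{k-d}/t_k\to a^{-d}$. Taking logarithms in \eqref{eqn:key} and using \eqref{eqn:local} thus yields
\begin{equation}
\liminf_{k\to\infty}u_k\geq K_v(\ts,\theta)/a^{d}.
\label{eqn:rounds}
\end{equation}
By \eqref{eqn:schedule}, every integer $t\geq1$ lies in an interval $[t_k,at_k]$, on which \eqref{eqn:hold} gives
\begin{equation}
-\frac{\log\mu_{i,t}(\theta)}{t}=\frac{t_k}{t}\,u_k\geq\frac{u_k}{a}.
\label{eqn:between}
\end{equation}
Combining \eqref{eqn:rounds} with \eqref{eqn:between} and maximizing over $v$ proves \eqref{eqn:rate}. By (i), the right side of \eqref{eqn:rate} is positive. Hence $\mu_{i,t}(\theta)\to0$ for all $\theta\neq\ts$, and so $\mu_{i,t}(\ts)\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Now $t_k=k$, and the only step above that fails is $k/t_k\to0$. We avoid it by starting the comparison later. For $k>d$, let $q=k-d-1$. By Lemma~\ref{lemma:compare}, $\mu_{j,t_q}(\ts)\geq y_{j,q}(\ts)\geq\eta$ for all $j$. The proof of that lemma therefore applies with round $q$ as the initial round and the vectors $\mu_{j,t_q}$ as priors. Round $k$ comes $d+1$ rounds later, so \eqref{eqn:key} becomes
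$\mu_{i,t_k}(\theta)\leq\eta^{-(d+1)}\pi_{v,t_{k-d}}(\theta)$.
This gives \eqref{eqn:rounds}, and the rest is unchanged.
\end{proof}

\section{The Tightness of the Asymptotic Learning Rates}
\label{sec:tight}
Let $\rho_i(\theta)$ denote the right side of \eqref{eqn:rate}. In \cite{mrs}, this lower bound stands in for the learning rate, notably when allocations of signal structures to agents are compared. The left half of \eqref{eqn:compare} shows that it is exact.

\begin{proposition}
\label{prop:exact}
Let $a\geq1$, and assume conditions (i)--(iii). Then a.s., for all $i\in\mathcal{V}$ and $\theta\neq\ts$,
\begin{align*}
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}&=\rho_i(\theta),\\
\limsup_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}&=a\rho_i(\theta).
\end{align*}
\end{proposition}
\begin{proof}
Keep the sample path and the notation of Section~\ref{sec:proofs}, and fix $\epsilon>0$. By \eqref{eqn:local}, there is a finite $C$ such that, for all $v$ and $t$,
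\begin{align*}
-\log\mu_{v,0}(\theta)&\leq C,\\
-\log\pi_{v,t}(\theta)&\leq(K_v(\ts,\theta)+\epsilon)t+C.
\end{align*}
Tracing the minimum in \eqref{eqn:flood} backwards, we find that $y_{i,k}(\theta)$ equals either some $\mu_{v,0}(\theta)$, or some $\pi_{v,t_r}(\theta)$ for which $\mathcal{G}$ has a walk of length $k-r$ from $v$ to $i$. In the second case, $k-r\geq d(v,i)$, so $t_r\leq t_k/a^{d(v,i)}$ by \eqref{eqn:schedule}. Moreover, $K_v(\ts,\theta)/a^{d(v,i)}\leq a\rho_i(\theta)$ for every $v$, since the left side vanishes unless $v$ is a source. In both cases, Lemma~\ref{lemma:compare} gives
\begin{equation*}
t_ku_k\leq-\log y_{i,k}(\theta)\leq(a\rho_i(\theta)+\epsilon)t_k+C.
\end{equation*}
As $\epsilon$ is arbitrary, this and \eqref{eqn:rounds} imply $u_k\to a\rho_i(\theta)$. By \eqref{eqn:between}, $-t^{-1}\log\mu_{i,t}(\theta)$ decreases from $u_k$ to $u_k/a$ as $t$ runs from $t_k$ to $at_k$. Both claims follow.
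\end{proof}

For $a>1$, the instantaneous rate thus has no limit, and oscillates by a factor of $a$ forever. These rates describe the decay of beliefs along sample paths. They should not be read as exponents of the probability of a wrong decision; see \cite{scala} for this distinction.

\section{Conclusion}
We proved the learning theorem of \cite{mrs} by showing that, under a geometric schedule, the min-rule agrees with the flooding of minima up to a factor that is polynomial in time. The theorem then follows from the strong law of large numbers and the delay along a shortest path. The same comparison handles communication at every time-step, and identifies the exact lower and upper limits of each agent's rate of rejection.

\end{document}
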